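# When Is Optimal Quickest Change Detection Recursive? Periodicity, Finite Rank, and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The change point models whose Shiryaev statistic has a finite-dimensional recursion are characterized, for independent and periodically identically distributed pre-change data. The state of the recursion may be any continuous function of the data, and the change is assumed to be visible in the first post-change sample. It is shown that computing this statistic is equivalent to computing the Bayes optimal decisions for all false alarm costs under a geometric prior.

For independent observations with smooth likelihood ratios, a recursion exists if and only if the post-change law is eventually periodic. For dependent post-change observations with analytic likelihood ratios, a recursion exists if and only if the predictive laws have bounded linear rank given a fixed number of recent samples. This holds outside a countable set of values of the prior parameter, and exceptional values do occur.

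For a bounded signal in white Gaussian noise, the best stopping rule with $N$ memory states has excess Bayes risk of exact order $N^{-2/\kappa}$, where $\kappa$ is the number of distinct tails of the signal. If the signal is not eventually periodic, the excess risk decays more slowly than every power of $N$.

## 1. Introduction

In quickest change detection, data arrive one at a time and their law changes at an unknown moment. An alarm should follow the change closely and should rarely precede it. For independent and identically distributed (i.i.d.) data, the optimal rules need only one number, which is updated after each sample [2], [3], [4]. For general data, the standard rules keep a likelihood ratio for every candidate change point, or for every candidate in a long window [5].

Banerjee, Gurram, and Whipps [1] describe the literature as divided along this line. They introduce independent and periodically identically distributed (i.p.i.d.) processes, which are not i.i.d. but still have a recursive detector. They also treat finitely many candidate post-change laws. This raises the question of where the line really lies. Is periodicity one convenient example among many, or is it the reason that a recursion exists?

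Sufficient conditions for a recursive Bayes optimal rule are known. They cover i.p.i.d. processes [6], finite hidden Markov models [7], and an unknown Poisson rate with finitely many possible values [8]. Less is known about necessity. Liang, Tartakovsky, and Veeravalli [9] state that the CUSUM statistic for a non-stationary post-change law is not recursive. Their supporting example shows that the usual update fails, but it does not exclude other state variables. In nonlinear filtering there are necessary conditions of exponential family type [11], [12] and nonexistence results based on Lie algebra ranks [13]. We know of no earlier necessary and sufficient condition for change point models.

We give such a condition. For independent data it is eventual periodicity, so the class found in [1] is in this sense the only one. For dependent post-change data it is a linear rank condition. Thus, for generic priors, nonlinear state variables never make a model recursive unless linear ones already do, given a finite window of samples. In the Gaussian case we also find exactly how the memory of a nearly optimal rule grows with its accuracy.

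## 2. Model to Capture Recursive Computation

Observations take values in a connected open set $\mathcal X\subset\mathbb R^m$. Let $\mathcal X^*$ be the set of finite words, including the empty word $\emptyset$. We write $xw$ for concatenation and $x_k^n=(x_k,\dots,x_n)$.

Under $\mathsf P_\infty$, the $X_n$ are independent with positive densities $f_n$, where $f_{n+T}=f_n$. If the change point is $\nu=k$, then $X_1^{k-1}$ keeps this law and is independent of $(X_k,X_{k+1},\dots)$. The vector $X_k^n$ then has density
$$L_k(x_k^n)\prod_{i=k}^n f_i(x_i).$$
Each $L_k$ is a positive continuous function on $\mathcal X^*$, with $L_k(\emptyset)=1$ and $L_{k+T}=L_k$. The post-change process may be dependent and non-stationary.

Fix $\rho\in[0,1)$, and put $a=1-\rho$ and $z=1/a$. The Shiryaev statistic is
$$R(x)=\sum_{k=1}^n z^{\,n-k+1}L_k(x_k^n),\qquad x\in\mathcal X^n. \tag{1}$$
For $\rho=0$ this is the Shiryaev–Roberts statistic.

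**Definition 1.** A *recursion of dimension $d$* is a sequence of continuous maps $S_n:\mathcal X^n\to\mathbb R^d$ such that
$$S_{n+1}(xu)=F_n(S_n(x),u)$$
for some maps $F_n$. It *computes* a function $\Psi$ of the data if $\Psi(x)=G_n(S_n(x))$ for all $n\ge1$ and $x\in\mathcal X^n$, for some maps $G_n$.

This is a form of Bahadur's transitivity [14]. The maps $F_n$ and $G_n$ are arbitrary. Continuity of $S_n$ excludes devices such as interleaving the digits of several numbers.

For $\rho>0$, let $\mathsf P(\nu=k)=\rho a^{k-1}$. The Bayes risk with false alarm cost $\lambda>0$ is
$$B_\lambda(\tau)=\lambda\mathsf P(\tau<\nu)+\rho^{-1}\mathsf E(\tau-\nu)^+
=\mathsf E_\infty\Big[\lambda a^\tau+\sum_{n<\tau}a^nR(X_1^n)\Big].$$
The second form follows by a change of measure, with $a^\infty=0$. The cost to go after a history $x\in\mathcal X^n$ is
$$V_\lambda(x)=\inf_{\sigma\ge0}\mathsf E_\infty\Big[\lambda a^\sigma+\sum_{j<\sigma}a^jR(xX_{n+1}^{n+j})\Big], \tag{2}$$
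where $\sigma$ is a stopping time of the future observations. By standard optimal stopping theory [3],
$$V_\lambda(x)=\min\{\lambda,\;R(x)+a\mathsf E_\infty V_\lambda(xX_{n+1})\}, \tag{3}$$
and it is optimal to stop the first time that $V_\lambda=\lambda$. We call $\mathbf 1\{V_\lambda(x)=\lambda\}$ the *optimal decision* after $x$.

For non-i.i.d. data this decision is generally not a threshold test on $R$. The two are nevertheless equally hard to compute recursively. All proofs are in Section 7.

**Lemma 1.** *Let $\rho\in(0,1)$. A recursion computes the optimal decision for every $\lambda>0$ if and only if it computes $R$.*

Section 3 treats general post-change processes and Section 4 treats independent ones. Section 5 considers a single cost $\lambda$ and rules that are only approximately optimal.

## 3. A Classification Theory for General Post-Change Processes

Fix $K\ge1$ and $n\ge K$, and let $y\in\mathcal X^K$ stand for the samples at times $n-K+1,\dots,n$. Define a space of functions of the future $w\in\mathcal X^*$ by
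$$U_n(y)=\operatorname{span}\big\{w\mapsto L_k(xyw):\ 1\le k\le n-K,\ x\in\mathcal X^{\,n-K-k+1}\big\}.$$
It is spanned by the predictive likelihood ratios for all earlier change points and all earlier data.

**Definition 2.** The model is of *finite type* if there are $K$ and $r$ such that $\dim U_n(y)\le r$ for all $n\geq K$ and all $y$.

This is a windowed version of the finite rank condition in the theory of functions of Markov chains [16]. It holds for the models of [1], finite hidden Markov models, Markov chains of finite order, and Markov-switching autoregressions.

For the converse we use two assumptions.

- **(A1)** Each $L_k$ is real analytic on each $\mathcal X^j$.
- **(A2)** For each $k$, the constant function $1$ on $\mathcal X$ is not a finite linear combination of the functions $u\mapsto L_k(uw)$, $w\in\mathcal X^*$.

Assumption (A2) says that the change is visible in the first post-change sample. For independent data it means exactly that $X_k$ does not have density $f_k$ when $\nu=k$.

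Both assumptions hold when a bounded random signal is added to independent white Gaussian noise, provided its first value is almost surely nonzero. Indeed, $u\mapsto L_k(uw)$ is then the Laplace transform of a compactly supported measure with no atom at zero.

**Theorem 3.1.**

*(i) If the model is of finite type, then for every $\rho\in[0,1)$ a recursion of dimension $2(Km+r)+1$ computes $R$. For $n\ge K$, its maps $F_n,G_n$ are continuous on the reachable states and depend only on $n \bmod T$.*

*(ii) Assume (A1) and (A2), and suppose that the model is not of finite type. Then, for each $d$, there are only finitely many $\rho\in[0,1)$ for which a recursion of dimension $d$ computes $R$.*

Thus, for all but countably many $\rho$, the optimal decisions are recursive if and only if the model is of finite type. The recursion in (ii) is allowed to depend on $\rho$. The exceptional set cannot be removed.

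**Proposition 3.2.** *For each $\rho_0\in(0,1)$, there is a model that satisfies (A1) and (A2), is not of finite type, and has a two-dimensional recursion for $R$ at $\rho=\rho_0$.*

The rank condition is easy to decide in standard models.

**Proposition 3.3.**

*(i) Let the post-change process be i.p.i.d. with an unknown law $(g_1,\dots,g_T)$, drawn from a prior $\pi$ on laws with positive continuous ratios $g_i/f_i$. The model is of finite type if and only if $\pi$ is concentrated on finitely many laws.*

*(ii) Let the change add an independent, nonzero, centered stationary Gaussian signal to scalar white Gaussian noise. Then (A1) and (A2) hold. The model is of finite type if and only if the observed post-change process is autoregressive of finite order. This fails for every non-white autoregressive signal.*

Under (A1) and (A2), and for all but countably many $\rho$, part (i) shows that the finite candidate set in [1] cannot be replaced by an infinite one. It is also a discrete-time converse to the sufficient condition in [8].

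Part (ii) includes the scalar stationary case of the model of Sun and Zou [10]. There the Kalman filter computes each likelihood ratio recursively, and [10] gives a recursive rule that is asymptotically optimal. Yet, for all but countably many $\rho$, no recursion computes the optimal decisions.

## 4. Recursive Detection With Independent Observations

Suppose now that, given $\nu=k$, the post-change observations are independent and $X_i$ has density $g_{k,i}$. Here $g_{k+T,i+T}=g_{k,i}$. Write $\ell_{k,i}=g_{k,i}/f_i$, and define
$$Q_{k,n}(w)=\prod_{j=1}^{|w|}\ell_{k,n+j}(w_j),\qquad 
\kappa_n=\dim\operatorname{span}\{Q_{1,n},\dots,Q_{n,n}\},\qquad \kappa=\sup_n\kappa_n.$$
In this case there are no exceptional priors, and the least dimension can be found exactly.

**Theorem 4.1.** *Let each $\ell_{k,i}$ be positive and continuously differentiable, and let $g_{k,k}\ne f_k$ for every $k$. Then the following hold for every $\rho\in[0,1)$.*

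*(i) A recursion of dimension $d$ computes $R$ if and only if $d\ge\kappa$.*

*(ii) We have $\kappa<\infty$ if and only if, for every $k$, the sequence $(g_{k,i})_{i\ge k}$ is eventually periodic. Otherwise, $\kappa_n\ge\lfloor n/T\rfloor$ for all $n$.*

*(iii) We have $\kappa=1$ if and only if $g_{k,i}$ does not depend on $k$ for $k<i$.*

Part (iii) is a converse to Lemma 1 of [1], for the Shiryaev statistic. Apart from the law of the first post-change sample, the i.p.i.d. change point model is the only independent model with a scalar recursion.

Part (ii) leaves no intermediate case. The proof shows that the state at time $n$ needs $\kappa_n$ coordinates, even if the dimension may vary with $n$. So the required dimension is either bounded or grows linearly.

## 5. Detection With Finite Memory in Gaussian Models

The results so far concern exact arithmetic, and all costs $\lambda$ at once. We now show that the number $\kappa$ also governs approximate detection at one fixed cost. Let
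$$X_n=\theta_n+s_{n-\nu}\mathbf 1\{n\ge\nu\}+Z_n, \tag{4}$$
where $\theta_n$ is a known periodic baseline and the $Z_n$ are i.i.d. $\mathcal N(0,1)$. The signal $(s_j)_{j\ge0}$ is known and bounded, with $s_0\ne0$.

The *tails* of the signal are $t_i=(s_i,s_{i+1},\dots)$ for $i\ge1$. Distinct exponentials are linearly independent, so $\kappa$ is the number of distinct tails. In particular, $\kappa$ is the least period if $s$ is periodic, and $\kappa=\infty$ if $s$ is not eventually periodic.

An *$N$-state rule* carries a memory $M_n\in\{1,\dots,N\}$. At time $n$ it either stops or sets $M_n$, as an arbitrary measurable function of $n$, $M_{n-1}$, $X_n$, and an independent random seed. It may also stop at time $0$. Define
$$e(N)=\inf_{N\text{-state }\tau}B_\lambda(\tau)-\inf_\tau B_\lambda(\tau).$$

**Theorem 5.1.** *In model (4), fix $\rho\in(0,1)$ and $\lambda>0$.*

*(i) For every positive integer $p\le\kappa$, there is $c>0$ such that $e(N)\ge cN^{-2/p}$ for all $N$.*

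*(ii) If $\kappa<\infty$, there is $C<\infty$ such that $e(N)\le CN^{-2/\kappa}$ for all $N$.*

*(iii) A recursion of dimension $d$ computes the CUSUM statistic $W(x)=\max_{k\le n}\log L_k(x_k^n)$ if and only if $d\ge\kappa$.*

*The constants may depend on $s,\rho,\lambda$, and $p$.*

If the signal is eventually periodic, coming within $\varepsilon$ of the optimal risk therefore takes exactly
$$\tfrac{\kappa}{2}\log_2(1/\varepsilon)+O(1)$$
bits of memory. Otherwise, no constant multiple of $\log(1/\varepsilon)$ bits suffices. For example, let $s_j=\cos(2\pi\omega j)$. If $\omega$ is rational with reduced denominator $q$, then $e(N)$ has order $N^{-2/q}$. If $\omega$ is irrational, then $e(N)$ decays more slowly than every power of $N$.

## 6. Conclusions and Future Work

Under the stated regularity conditions, recursive Bayes optimal detection is equivalent to eventual periodicity for independent data. For dependent post-change data and generic geometric priors, it is equivalent to finite type. In the Gaussian model, the least dimension also gives the exact exponent in the trade-off between memory and risk.

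We have not classified the rules that are exactly optimal for the criteria of Lorden or Pollak. Our results also do not exclude recursive rules that are only first-order asymptotically optimal. Two further open questions are whether the models of Proposition 3.3 have any exceptional values of $\rho$, and what happens when the pre-change data are dependent.

## 7. Proofs

We use two facts from dimension theory [17].

- **(T1)** There is no continuous injection from a nonempty open subset of $\mathbb R^{d+1}$ into $\mathbb R^d$.
- **(T2)** Let a separable metric space be a countable union of compact sets, each homeomorphic to a subset of $\mathbb R^q$. Then it is homeomorphic to a subset of $\mathbb R^{2q+1}$. This combines the sum theorem with the Menger–Nöbeling theorem.

We also use the following consequence of Definition 1. If a recursion computes $\Psi$ and $S_n(x)=S_n(x')$, then $\Psi(xw)=\Psi(x'w)$ for every $w$.

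### Proof of Lemma 1

Let $S_n(x)=S_n(x')$. If the recursion computes $R$, then (2) gives $V_\lambda(x)=V_\lambda(x')$, so the decisions agree.

Conversely, suppose that it computes all optimal decisions. We use Whittle's retirement identity [15]. The function $\lambda\mapsto V_\lambda(x)$ is concave and lies between $0$ and $\lambda$. If $\sigma_\lambda$ is the optimal stopping time after $x$, then $\mathsf E_\infty a^{\sigma_\lambda}$ is a supergradient. Hence
$$V_\lambda(x)=\int_0^\lambda\mathsf E_\infty a^{\sigma_u}\,du.$$
The times $\sigma_u$ are the same after $xw$ and after $x'w$. So $V_\lambda(xw)=V_\lambda(x'w)$ for all $\lambda$ and $w$.

If $\rho\lambda>\max\{R(x),R(x')\}$, the minimum in (3) is the second term at both $x$ and $x'$. Subtracting the two equations gives $R(x)=R(x')$. ∎

### A rank bound

Suppose that the $L_k$ are continuously differentiable. Let $\partial_{i,c}$ denote differentiation in coordinate $c$ of $x_i$. For $x\in\mathcal X^n$, $i\le n$, and $c\le m$, put
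$$\phi_{i,c}(w)=z^{-|w|}\partial_{i,c}R(xw)=\sum_{k\le i}z^{\,n-k+1}\,\partial_{i,c}L_k(x_k^nw). \tag{5}$$

**Lemma 2.** *If a recursion of dimension $d$ computes $R$, then for every $x$ the functions $\phi_{i,c}$ span a space of dimension at most $d$.*

*Proof.* Otherwise there are $d+1$ coordinates of $x$ and words $w_0,\dots,w_d$ for which $x\mapsto(R(xw_j))_{j\le d}$ has a nonsingular Jacobian. By the inverse function theorem, this map is injective on a $(d+1)$-dimensional open patch. It factors through $S_n$, so $S_n$ is injective on that patch. This contradicts (T1). ∎

### Proof of Theorem 3.1(ii)

Suppose that recursions of dimension $d$ exist for infinitely many $\rho$. We show that the model is of finite type with $r=d$. The idea is to treat $z$ as a formal variable and set it to zero, which separates the change points from one another.

*Step 1: separating the change points.* For $k\le n$, define
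$$E_{k,n}(x_k^n)=\operatorname{span}\{w\mapsto\partial_{i,c}L_i(x_i^nw):\ k\le i\le n,\ c\le m\}.$$
Fix $x$, and divide $\phi_{i,c}$ by $z^{n-i+1}$. By (5), the result is a polynomial in $z$ with constant term $\partial_{i,c}L_i(x_i^nw)$.

Consider the matrix with these entries, with rows indexed by $(i,c)$ and columns by $w$. Each minor of order $d+1$ is a polynomial in $z$. By Lemma 2 it has infinitely many roots, so it also vanishes at $z=0$. Therefore
$$\dim E_{1,n}(x)\le d\qquad\text{for all } n \text{ and } x.$$

*Step 2: the rank stabilizes.* Let $\delta(k,n)$ be the maximum of $\dim E_{k,n}$ over $x_k^n$. It is at most $d$, it is nonincreasing in $k$, and $\delta(k+T,n+T)=\delta(k,n)$.

For each residue of $n$ modulo $T$, the number $\delta(n-K+1,n)$ is thus a bounded nondecreasing function of $K$. There are finitely many residues, so there is one $K$ such that
$$\delta(k,n)=\delta(n-K+1,n)\qquad\text{whenever } 1\le k\le n-K+1.$$

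Fix $n\geq K$, and write $E(y)=E_{n-K+1,n}(y)$. Call $y$ *regular* if $\dim E(y)=\delta(n-K+1,n)$. Regular words are dense, because by (A1) they include the points where some nonzero analytic minor does not vanish.

Let $y$ be regular and $k\le n-K$. For every $x$, the space $E_{k,n}(xy)$ contains $E(y)$ and has no larger dimension. The two spaces are therefore equal. Writing $x=ux'$ with $u\in\mathcal X$, we obtain
$$\big(w\mapsto\partial_{u_c}L_k(ux'yw)\big)\in E(y)\qquad\text{for all }u,x',c. \tag{6}$$

*Step 3: integration.* Let $h\mapsto\sum_j\gamma_jh(w_j)$ be a finite combination of evaluations that vanishes on $E(y)$. By (6), the function
$$u\mapsto\sum_j\gamma_jL_k(ux'yw_j)$$
has zero gradient. It is constant because $\mathcal X$ is connected, and the constant is zero by (A2).

A function outside a finite-dimensional space of functions can be separated from that space by finitely many evaluations. Hence $L_k(ux'y\,\cdot)\in E(y)$. This shows that $U_n(y)\subset E(y)$, so $\dim U_n(y)\le d$ for regular $y$.

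This bound says that certain minors vanish, and these minors are continuous in $y$. So it holds for every $y$. ∎

### Proof of Theorem 3.1(i)

Before time $K$, store the observations. At time $n\ge K$, write the history as $xy$ with $|y|=K$, and put
$$h(w)=\sum_{k\le n-K}z^{\,n-k+1}L_k(x_k^{n-K}yw).$$
Then $h\in U_n(y)$, and $R(xy)$ is $h(\emptyset)$ plus a function of $y$. On observing $u$, the pair $(y,h)$ becomes
$$\Big(y_2^Ku,\;\; w\mapsto z\,h(uw)+z^{K+1}L_{n-K+1}(yuw)\Big).$$
Give the continuous functions on $\mathcal X^*$ the topology of uniform convergence on compact sets, which is separable and metrizable. The pair $(y,h)$ is continuous in the history. Its update and its output $R$ are continuous and $T$-periodic. It remains to embed the reachable pairs in a Euclidean space.

Fix a residue $j$, and let $\mathcal Z_j$ be the set of pairs reachable at times $n\equiv j \pmod T$. It is $\sigma$-compact. Since $U_n(y)\subset U_{n+T}(y)$, the union $U(y)$ of these spaces over $n\equiv j$ is a linear space of dimension at most $r$.

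For an $r$-tuple $\mathbf w$ from a countable dense set of words, let $\mathcal Y_{\mathbf w}$ be the set of $y$ for which evaluation at $\mathbf w$ is injective on $U(y)$. These countably many sets cover $\mathcal X^K$. Moreover,
$$\mathcal Y_{\mathbf w}=\bigcup_{i\le r}\{y:\dim U(y)\le i\}\cap\{y:\text{evaluation at }\mathbf w\text{ has rank}\ge i\text{ on }U(y)\}.$$
Each term is the intersection of a closed set and an open set, so $\mathcal Y_{\mathbf w}$ is $\sigma$-compact.

Hence $\mathcal Z_j$ is a countable union of compact sets, on each of which some map $(y,h)\mapsto(y,h(\mathbf w))$ is a continuous injection into $\mathbb R^{Km+r}$. By (T2), $\mathcal Z_j$ embeds in $\mathbb R^{2(Km+r)+1}$. Let $S_n$ be the image of $(y,h)$ under this embedding. ∎

### Proof of Proposition 3.2

Take $T=1$, $f=\mathcal N(0,1)$, and $a=1-\rho_0$. For small $\varepsilon>0$ and $v\in[-1,1]$, define
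$$M_v(x_1^n)=\prod_{i=1}^n(1+\varepsilon v_{i-1}\sin x_i),\qquad v_0=v,\quad v_i=\tfrac12(v_{i-1}+\sin x_i).$$
Each $M_v$ is a positive $\mathsf P_\infty$-martingale with mean one. Write $M=M_1$.

A change in $v_0$ is halved at each step. Hence $|\log M_v-\log M_{v'}|\le2\varepsilon|v-v'|/(1-\varepsilon)$, and
$$M(uw)\ge(1-\varepsilon)e^{-2\varepsilon/(1-\varepsilon)}M(w)>aM(w)$$
if $\varepsilon$ is small enough. Therefore
$$L(uw)=\frac{M(uw)-aM(w)}{\rho_0},\qquad L(\emptyset)=1,$$
is a positive analytic martingale with mean one. It defines a post-change law.

At $\rho=\rho_0$, the sum (1) telescopes to $\rho_0R(x_1^n)=a^{-n}M(x_1^n)-1$. So the pair $(M,v_n)$ is a recursion that computes $R$.

To check (A2), write $\rho_0L(uw)=q_w(\sin u)$, with the polynomial
$$q_w(t)=(1+\varepsilon t)M_{(1+t)/2}(w)-aM(w).$$
The functional $q\mapsto(1+\varepsilon-a)\,q(-1/\varepsilon)+a\,q(1)$ vanishes on every $q_w$. It equals $1+\varepsilon$ on the constant $1$.

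Finally, for any $y$,
$$\rho_0L(uyw)+aM(yw)=M(uy)\,M_v(w),$$
where $v$ ranges over a nondegenerate interval as $u$ varies. If all $\sin w_i\neq0$, then $M_v(w)$ is a polynomial in $v$ of degree exactly $|w|$. These functions $M_v$ therefore span an infinite-dimensional space, and the model is not of finite type. ∎

### Proof of Proposition 3.3

*(i)* If $\pi$ is carried by $r$ laws, then $U_n(y)$ lies in the span of their $r$ likelihood ratios.

Conversely, assume finite type. Increasing $K$ by one replaces $U_n(y)$ by its image under $h\mapsto h(u\,\cdot)$, so we may assume that $T$ divides $K$. For a nonempty word $x$ made of whole periods, let $\psi_g(x)$ be its likelihood ratio under the law $g$. For such words,
$$L_1(xyw)=\int\psi_g(x)\,\psi_g(w)\,\psi_g(y)\,\pi(dg).$$
This is a Gram kernel in $(x,w)$, of rank at most $r$. So the functions $g\mapsto\psi_g(x)$ span a space of dimension at most $r$, modulo $\pi$-null sets.

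The family is closed under powers. Each member is therefore almost surely a root of a fixed nonzero polynomial, and takes finitely many values. A basis chosen from the family thus splits the support into finitely many cells, on which every $\psi_g(x)$ is almost surely constant. Using a countable dense set of $x$ and continuity, we see that $g$ itself is almost surely constant on each cell.

*(ii)* Normalize the noise variance to one. Assumption (A1) is clear. Given any finite number of later samples, $X_\nu$ has conditional variance greater than one. Hence $L(uw)=c\exp(\gamma u^2+\beta u)$ with $\gamma>0$. Such functions with distinct $(\gamma,\beta)$ are linearly independent of each other and of $1$. This gives (A2).

For fixed $y$ and fixed lengths of $x$ and $w$, $L(xyw)$ is a function of $x$, times a function of $w$, times $\exp(-x^{\top}\Lambda w)$. Here $\Lambda$ is the corner block of the inverse covariance matrix. This kernel has finite rank only if $\Lambda=0$.

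Finite type thus forces all partial autocorrelations beyond lag $K$ to vanish, so the observed process is autoregressive. Conversely, an autoregression of order at most $K$ has $\dim U_n(y)\le1$.

If the signal has spectral density $c/|A(e^{i\omega})|^2$ with $A$ a nonconstant polynomial, the reciprocal of the observed spectral density is $1-c/(|A|^2+c)$. This is not a trigonometric polynomial, so the observed process is not autoregressive. ∎

### Proof of Theorem 4.1

*(i)* For $x\in\mathcal X^n$, put
$$h_x=\sum_{k\le n}z^{n-k+1}L_k(x_k^n)\,Q_{k,n}.$$
Then $R(x)=h_x(\emptyset)$, and
$$h_{xu}(w)=z\,h_x(uw)+z\,\ell_{n+1,n+1}(u)\,Q_{n+1,n+1}(w).$$
The $\kappa_n$ coordinates of $h_x$ in a basis give the required recursion.

For the converse, (5) becomes
$$\phi_{i,c}=\sum_{k\le i}z^{n-k+1}L_k(x_k^n)\,(\partial_c\log\ell_{k,i})(x_i)\;Q_{k,n}.$$
The function $\ell_{i,i}$ is not constant. So we can choose $x_i$ and $c_i$ with $\partial_{c_i}\ell_{i,i}(x_i)\ne0$ for every $i$. The system expressing the $\phi_{i,c_i}$ in terms of the $Q_{k,n}$ is then triangular, with nonzero diagonal. Both families span the same space, and Lemma 2 gives $d\ge\kappa_n$.

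*(ii)* Suppose that all the sequences are eventually periodic. Only $T$ of them are distinct up to a shift. So there are $q\ge1$ and a multiple $P$ of $T$ such that $g_{k,i+P}=g_{k,i}$ whenever $i\ge k+q$. Then $Q_{k,n}=Q_{k+P,n}$ whenever $k+P+q\le n+1$. Hence $\kappa\le P+q$.

Suppose instead that the sequence for some $k_0\le T$ is not eventually periodic. Put $k_j=k_0+jT$, so that $g_{k_j,i}=g_{k_0,i-jT}$. For $j\ne j'$, the densities $g_{k_j,i}$ and $g_{k_{j'},i}$ differ for infinitely many $i$.

Fix $j$ with $k_j\le n$. For each other $j'$ with $k_{j'}\le n$, choose its own time $i>n$ at which these two densities differ. Distinct densities are not proportional. So some combination of two point evaluations vanishes on $\ell_{k_{j'},i}$ but not on $\ell_{k_j,i}$.

Take the tensor product of these functionals, using any single evaluation at the remaining times up to the last chosen one. It vanishes on every $Q_{k_{j'},n}$ with $j'\neq j$, but not on $Q_{k_j,n}$. These functions are thus linearly independent, and $\kappa_n\ge\lfloor n/T\rfloor$.

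*(iii)* Since $Q_{k,n}(\emptyset)=1$, we have $\kappa=1$ exactly when $Q_{k,n}=Q_{n,n}$ for all $k\le n$. This is the stated condition. ∎

### Proof of Theorem 5.1

Subtract the baseline and, if necessary, change signs so that $s_0>0$. Put $\ell_i(u)=\exp(s_iu-s_i^2/2)$.

*Step 1: the stopping problem.* To a history of length $n$, attach the weights
$$b_i=z^iL_{n-i+1}(x_{n-i+1}^n),\qquad 1\le i\le n.$$
Thus $b_i$ is the weight of the hypothesis that the future mean is $t_i$, and $R=\|b\|_1$. An observation $u$ changes $b$ to $\Phi(b,u)$, where
$$\Phi(b,u)_1=z\ell_0(u),\qquad \Phi(b,u)_{i+1}=z\ell_i(u)\,b_i.$$

Let $Y_1,Y_2,\dots$ be i.i.d. $\mathcal N(0,1)$. For any finitely supported $b\ge0$, set $b^0=b$ and $b^j=\Phi(b^{j-1},Y_j)$. The cost of a stopping time $\sigma$ is
$$J(b,\sigma)=\mathsf E\Big[\lambda a^\sigma+\sum_{j<\sigma}a^j\|b^j\|_1\Big]=J(0,\sigma)+\sum_ib_iD_i(\sigma).$$
Here $D_i(\sigma)$ is the expectation of $\sigma$ when the observations have mean $t_i$. Put
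$$V(b)=\inf_\sigma J(b,\sigma),\qquad \Delta(b)=\inf_{\sigma\ge1}J(b,\sigma)-\lambda .$$
By (3), $\Delta(b)=\|b\|_1+a\mathsf EV(\Phi(b,Y_1))-\lambda$. Hence
$$\|b\|_1-\lambda\le\Delta(b)\le\|b\|_1-\rho\lambda. \tag{7}$$

The process $\sum_{l<j}a^l\|b^l\|_1+a^jV(b^j)$ has conditional increments $a^j\Delta(b^j)^+$, and $\lambda-V=\Delta^-$. Stop it at $\sigma\wedge n$ and let $n\to\infty$. This gives the regret identity
$$\operatorname{reg}(b,\sigma):=J(b,\sigma)-V(b)=\mathsf E\Big[\sum_{j<\sigma}a^j\Delta(b^j)^++a^\sigma\Delta(b^\sigma)^-\Big]. \tag{8}$$

Define $u_-<u_+$ by $z\ell_0(u_-)=\rho\lambda/8$ and $z\ell_0(u_+)=2\lambda$. By (7), an optimal rule stops on any observation that is at least $u_+$. Under every $t_i$, each observation is that large with probability at least $1/\bar D$, where
$$1/\bar D=\mathsf P\big(Z_1\ge u_++\sup_j|s_j|\big).$$
So the minimizer $\sigma_b$ in the definition of $\Delta(b)$ satisfies $1\le D_i(\sigma_b)\le\bar D$ for all $i$. With $\delta=b'-b$, optimality gives
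$$\sum_i\delta_iD_i(\sigma_{b'})\le\Delta(b')-\Delta(b)\le\sum_i\delta_iD_i(\sigma_b).$$
Consequently $\Delta$ is $\bar D$-Lipschitz for $\|\cdot\|_1$, and
$$|\delta_i|\ge2\bar D\sum_{i'\ne i}|\delta_{i'}|\quad\Longrightarrow\quad|\Delta(b')-\Delta(b)|\ge|\delta_i|/2. \tag{9}$$

*Step 2: futures that isolate one weight without causing an alarm.* Fix a finite $p\le\kappa$. The tails $t_1,\dots,t_p$ are distinct, because each is the shift of the previous one and a repetition would force $\kappa<p$. Choose $H\ge p$ so that they are distinct in their first $H$ coordinates.

Consider the open cone of $v\in\mathbb R^H$ such that
$$\sum_{l=k}^js_{l-k}v_l<0\qquad\text{for all }1\le k\le j\le H. \tag{10}$$
It is nonempty, since it contains $v_l=-A^{H-l}$ for large $A$. Choose $v$ in this cone so that the numbers $\gamma_i=\sum_{l=1}^Hs_{i+l-1}v_l$, $i\le p$, are distinct.

For $\alpha>0$, define a box of futures
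$$\mathcal B_\alpha=(\alpha v+[0,1]^H)\times[u_-,u_+].$$
Along a future $y\in\mathcal B_\alpha$, the vector $b^j$ is the sum of two parts. The *old part* is linear in $b$, and the *new part* does not depend on $b$. As $\alpha\to\infty$, the following hold uniformly on $\mathcal B_\alpha$.

- By (10), the total weight of the new part tends to zero at each step $j\le H$. At step $H+1$ it is $z\ell_0(y_{H+1})+o(1)$.
- By step $H+1$, the old weight $b_i$ has been multiplied by a factor $w_i(y)$ with $\log w_i(y)=\alpha\gamma_i+O(1)$.

We only use $\alpha$ so large that the new part weighs at most $\rho\lambda/4$ at steps $j\le H$, and also at step $H+1$ when $y_{H+1}=u_-$.

Given a unit vector $\delta\in\mathbb R^p$, let $i$ maximize $\gamma_i$ subject to $\delta_i\ne0$. For large $\alpha$,
$$|\delta_i|w_i(y)>2\bar D\sum_{i'\ne i}|\delta_{i'}|w_{i'}(y)\qquad\text{on }\mathcal B_\alpha .$$
The box is compact, so this persists for nearby unit vectors. By compactness of the sphere, finitely many boxes suffice. Together with (9), this gives $c_1>0$ with the following property. For any nonnegative $b,b'\in\mathbb R^p$, throughout one of these boxes,
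$$|\Delta(b'^{\,H+1})-\Delta(b^{H+1})|\ge c_1\|b'-b\|_2. \tag{11}$$

*Step 3: a set of quiet histories.* The map from $x\in\mathbb R^p$ to $(\log b_1,\dots,\log b_p)$ is an affine bijection, since it is triangular with diagonal $s_0$. So the weight vector at time $p$ determines the history, and it has a positive continuous density on $(0,\infty)^p$ under $\mathsf P_\infty$.

Along $x=\alpha v_1^p$, all weights at times $1,\dots,p$ tend to zero as $\alpha\to\infty$. We can therefore choose a closed cube $\Omega\subset(0,\infty)^p$ such that, for every $b\in\Omega$:

- $R\le\rho\lambda/2$ at times $0,\dots,p$ of the corresponding history;
- along each of the finitely many boxes, the old part weighs at most $\rho\lambda/4$ through step $H+1$.

By (7), for $b\in\Omega$ and futures in these boxes, we have $\Delta(b^j)\le-\rho\lambda/2$ for $j\le H$. The same bound holds at step $H+1$ if $y_{H+1}=u_-$. If $y_{H+1}=u_+$, then $\Delta(b^{H+1})\ge\lambda$. Decrease $c_1$ if necessary so that $c_1\operatorname{diam}\Omega\le\rho\lambda$.

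*Step 4: no continuation serves two different histories.* We claim that, for all $b,b'\in\Omega$ and every $\sigma$,
$$\operatorname{reg}(b,\sigma)+\operatorname{reg}(b',\sigma)\ge c_2\|b'-b\|_2^2. \tag{12}$$

Put $\eta=c_1\|b'-b\|_2/4$, so that $\eta\le\rho\lambda/4$, and take the box from (11). Fix $y_1^H$. Let $\psi(u)$ be the average of $\Delta(b^{H+1})$ and $\Delta(b'^{\,H+1})$ when $y_{H+1}=u$.

The function $\psi$ is Lipschitz on $[u_-,u_+]$, with a constant that is uniform in $b$, $b'$, and $y_1^H$. It goes from at most $-\rho\lambda/2$ to at least $\lambda$. Hence $|\psi|\le\eta$ on an interval of length at least a constant times $\eta$.

By Fubini's theorem, the event that $Y_1^{H+1}$ lies in the box and $|\psi|\le\eta$ has probability at least a constant times $\eta$. On this event, (11) shows that the two values of $\Delta$ at step $H+1$ have opposite signs, and that both have magnitude at least $\eta$.

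Now apply (8) on this event. If $\sigma\le H$, both histories pay at least $a^H\rho\lambda/2$. If $\sigma=H+1$, the history with negative $\Delta$ pays at least $a^{H+1}\eta$. If $\sigma>H+1$, the other history pays at least that much. This proves (12).

*Step 5: proof of (i).* By conditioning on the seed, it suffices to consider a deterministic $N$-state rule $\tau$. Partition $\Omega$ into the set $\Omega_0$ where $\tau\le p$, and the sets $\Omega_i$, $1\le i\le N$, where $\tau>p$ and $M_p=i$. On $\Omega_i$ the rule continues with one fixed stopping time $\sigma_i$.

Apply (8) from the initial state $0$, and use the lower bound on the density on $\Omega$. The excess risk is at least a constant times
$$|\Omega_0|+\sum_{i=1}^N\int_{\Omega_i}\operatorname{reg}(b,\sigma_i)\,db,$$
where $|\cdot|$ is volume. We finish with the usual quantization argument [20]. Among sets of a given volume, a ball has the least second moment about its center. So, for $|\Omega_i|>0$, (12) gives
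$$\int_{\Omega_i}\operatorname{reg}(b,\sigma_i)\,db\ge\frac{c_2}{2|\Omega_i|}\iint_{\Omega_i^2}\|b-b'\|_2^2\,db\,db'\ge c_3|\Omega_i|^{1+2/p}.$$
Also $|\Omega_0|\ge|\Omega|^{-2/p}|\Omega_0|^{1+2/p}$. By convexity,
$$\sum_{i=0}^N|\Omega_i|^{1+2/p}\ge|\Omega|^{1+2/p}(N+1)^{-2/p}.$$
This proves (i).

*Step 6: proof of (ii).* We combine the conditional plans of Smallwood and Sondik [18] with the net argument of Dudley and of Bronshtein and Ivanov [19]. Since $e(1)\le\lambda$, we may assume $N\ge2$. Add together the weights that have equal tails, so that $b\in\mathbb R_+^\kappa$.

We construct sets $\Pi_n$ of at most $N$ stopping times, working backward from $\Pi_{n_0}=\{0\}$. Each set will contain $\sigma=0$. Put $V_n(b)=\min_{\sigma\in\Pi_n}J(b,\sigma)$.

Given $\Pi_{n+1}$ and $b$, define a plan $\sigma_b^*$ as follows. Observe $Y_1$, and then follow the member of $\Pi_{n+1}$ that is best at $\Phi(b,Y_1)$. Its cost at $b$ is
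$$J(b,\sigma_b^*)=\|b\|_1+a\mathsf EV_{n+1}(\Phi(b,Y_1)).$$
No plan $\sigma^*_{b'}$ has smaller cost at $b$.

If $Y_1\ge u_+$, the best member is $0$. By induction, every plan therefore stops by the first observation that is at least $u_+$. So the vector $D_b=(D_i(\sigma_b^*))_{i\le\kappa}$ lies in $[1,\bar D]^\kappa$.

Since $J$ is affine in its first argument and $J(b',\sigma_{b'}^*)\le J(b',\sigma_b^*)$,
$$J(b,\sigma_{b'}^*)-J(b,\sigma_b^*)\le\langle D_{b'}-D_b,\;b-b'\rangle\le\tfrac14\big\|(b-D_b)-(b'-D_{b'})\big\|_2^2.$$
For $\|b\|_1\le\lambda$, the points $b-D_b$ lie in a fixed bounded subset of $\mathbb R^\kappa$. Choose at most $N-1$ of them that form a net of radius $O(N^{-1/\kappa})$. Let $\Pi_n$ consist of the corresponding plans and $0$. Then, for $\|b\|_1\le\lambda$,
$$V_n(b)\le\min\{\lambda,\;\|b\|_1+a\mathsf EV_{n+1}(\Phi(b,Y_1))\}+C'N^{-2/\kappa},$$
with $C'$ independent of $n$, $n_0$, and $N$. For $\|b\|_1>\lambda$, we have $V_n(b)=V(b)=\lambda$. Comparing with (3) gives
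$$\sup(V_n-V)\le C'N^{-2/\kappa}+a\sup(V_{n+1}-V).$$
Therefore
$$V_0(0)-V(0)\le C'N^{-2/\kappa}/\rho+\lambda a^{n_0}.$$
The best member of $\Pi_0$ is an $N$-state rule, whose memory is the index of the current plan. Letting $n_0\to\infty$ proves (ii).

*Step 7: proof of (iii).* If $\kappa<\infty$, store for each tail the largest log likelihood ratio among the change points that currently have that tail. Change points with the same tail receive the same future increments. So this is a recursion of dimension $\kappa$ that computes $W$.

For the converse, take $p$ and $H$ as in Step 2. The numbers $\beta_i=\log L_{p-i+1}(x_{p-i+1}^p)$, $i\le p$, are affine coordinates for $x\in\mathbb R^p$. Let $y^i$ consist of the first $H$ coordinates of $t_i$. After the future $y^i$, the candidate with index $i'$ has log likelihood ratio
$$\beta_{i'}+\tfrac12\|y^i\|_2^2-\tfrac12\|y^i-y^{i'}\|_2^2.$$
Change points later than time $p$ have values that do not depend on $x$.

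On the open set where all $\beta_i$ are close enough to a large common value, it follows that
$$W(xy^i)=\beta_i+\tfrac12\|y^i\|_2^2\qquad\text{for every } i\le p.$$
So $S_p$ is injective on this set, and (T1) gives $d\ge p$. ∎
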